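# Support Vector Machines with the Ramp Loss and the Hard Margin Loss: The Exact Class of Consistent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Brooks proved that the support vector machine (SVM) with the ramp loss or the hard margin loss is universally consistent when its kernel is universal on a compact set. We replace universality by a necessary and sufficient condition, and we decide this condition for the classical rotation-invariant kernels. On a sphere of dimension at least two, it holds exactly when infinitely many even and infinitely many odd degrees occur in the kernel, however sparsely, whereas universality requires every degree. The same criterion applies to dot-product kernels. On Euclidean space of dimension at least two, every non-constant continuous radial kernel qualifies. In each family, therefore, every kernel that can fit all finite data sets gives universal consistency. This conclusion fails on the circle, and it fails for the hinge loss. The convergence is almost sure and tolerates a vanishing fraction of arbitrary outliers.

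## 1 Introduction

The support vector machine (SVM) of Cortes and Vapnik [5] trades the width of a margin against a convex measure of error, the hinge loss. Two bounded alternatives limit the influence of outliers. The *ramp loss* truncates the hinge loss, and the *hard margin loss* counts the observations that are misclassified or lie in the margin. Brooks [2] gives integer programming formulations for both. His Theorems 3.1 and 3.2 state that both methods are universally consistent on a compact subset of $\mathbb R^d$ if the kernel is *universal*, meaning that its functions approximate every continuous function uniformly.

The hypothesis of universality comes from Steinwart [19, 20]. Steinwart, Hush, and Scovel [22] study which function classes approximate the Bayes risk, and Steinwart and Christmann [21] prove consistency for kernels whose functions are dense in $L_1(\mu)$ for every distribution $\mu$. For continuous kernels on compact sets, this density is equivalent to universality [3].

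Bounded losses are known to track the best rule in a class. Shen and Wang [18, Lemma 1] show this for $\psi$-learning at the population level. McAllester and Keshet [13] show it for the regularized ramp loss with bounded features and a randomly perturbed predictor. These results do not say for which kernels the best rule in the class is always a Bayes rule.

A necessary condition is that every labeling of a finite set can be fitted. Up to the intercept, this is strict positive definiteness. It has been characterized for radial kernels by Sun [23], on spheres by Chen, Menegatto, and Sun [4], and for dot-product kernels by Pinkus [16]. It is much weaker than universality. On a sphere, a universal kernel must contain the harmonics of every degree [15], while a strictly positive definite kernel may use an arbitrarily sparse set of degrees.

This paper closes that gap for the two bounded losses. We first show that they are universally consistent with a kernel whenever any method using that kernel is. Our main result, Theorem 4.1, is that in all three families the necessary condition is also sufficient. The proof for spheres places harmonics along the lines supplied by a covering theorem of Davies [6].

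Section 2 fixes the formulations. Section 3 treats general kernels, and Section 4 treats rotation-invariant kernels. Section 5 shows that the hinge loss does not share these properties.

## 2 Formulations

Let $X$ be a measurable space, and let $(x_i,y_i)$, $i=1,\dots,n$, be independent observations from a distribution $P$ on $X\times\{-1,1\}$. We write $Pg$ and $P_ng$ for the population and sample means of $g$.

Let $k$ be a positive-semidefinite kernel on $X$ with reproducing kernel Hilbert space $H$, and put $\Phi(x)=k(\cdot,x)$. We assume throughout that $H$ is separable and consists of measurable functions. This holds for every continuous kernel on a separable metric space. The kernel may be unbounded. The available decision functions are
$$\mathcal F=\{f=\langle w,\Phi(\cdot)\rangle+b:\ w\in H,\ b\in\mathbb R\}.$$

### 2.1 Ramp Loss

We scale the ramp loss to have maximum one, so that $\ell_r(t)=\frac12\min\{2,(1-t)_+\}$. The training problem is
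$$[\mathrm{SVM(ramp)}]\qquad \min_{w,b}\ \tfrac12\|w\|^2+\frac Cn\sum_{i=1}^n\ell_r(y_if(x_i)).$$

### 2.2 Hard Margin Loss

Let $\ell_h(t)=1$ for $t<1$ and $\ell_h(t)=0$ otherwise, so that $\ell_r\le\ell_h$. The training problem is
$$[\mathrm{SVM(hm)}]\qquad \min_{w,b}\ \tfrac12\|w\|^2+\frac Cn\sum_{i=1}^n\ell_h(y_if(x_i)).$$

Solutions are assumed to be selected measurably.

**Remark 2.1.** Here $C$ multiplies the mean loss, as it does in the consistency proofs of [2]. In the integer programs displayed in [2], it multiplies the total loss. Proposition 3.1 shows that the conditions $C_n\to\infty$ and $C_n/n\to0$ of [2] must be read in the present scaling.

## 3 Consistency

Let $\mathcal L(f)=P(\operatorname{sgn}f(x)\ne y)$, where $\operatorname{sgn}0=1$. Let $f^*$ be a Bayes rule with values $\pm1$, and put
$$\mathcal L^*=\mathcal L(f^*),\qquad \mathcal L_k=\inf_{f\in\mathcal F}\mathcal L(f).$$

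**Definition 3.1.** A method with outputs $f_n$ is *universally consistent* if $E\mathcal L(f_n)\to\mathcal L^*$ for every $P$. It is *strongly universally consistent* if $\mathcal L(f_n)\to\mathcal L^*$ almost surely for every $P$.

**Definition 3.2.** A kernel is *sign-universal* if
$$\inf_{f\in\mathcal F}\mu(\sigma f\le0)=0$$
for every probability measure $\mu$ on $X$ and every measurable labeling $\sigma:X\to\{-1,1\}$.

A universal kernel on a compact metric space is sign-universal, by the theorems of Lusin and Tietze. We use positive parameters that satisfy
$$C_n\to\infty\qquad\text{and}\qquad\sup_n C_n/n<\infty.\tag{1}$$
This range contains that of [2].

The next two theorems allow two departures from exact training. An adversary who sees the sample may replace $o(n)$ observations by arbitrary ones. The output $f_n$ may be any solution whose objective value on the resulting data is within $o(C_n)$ of the optimum.

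### 3.1 Consistency of SVM with the Ramp Loss

**Theorem 3.1.** *Let $f_n$ be obtained from* [SVM(ramp)] *under (1). For every kernel and every $P$, almost surely,*
$$\limsup_{n\to\infty}\ \mathcal L(f_n)-\mathcal L^*\le2(\mathcal L_k-\mathcal L^*).$$

*Proof.* See Appendix A. □

### 3.2 Consistency of SVM with the Hard Margin Loss

**Theorem 3.2.** *Let $f_n$ be obtained from* [SVM(hm)] *under (1). For every kernel and every $P$, $\mathcal L(f_n)\to\mathcal L_k$ almost surely.*

*Proof.* See Appendix A. □

### 3.3 Necessity of the Conditions

**Theorem 3.3.** *Under (1), the following are equivalent.*

1. *The kernel is sign-universal.*
2. [SVM(ramp)] *is strongly universally consistent.*
3. [SVM(hm)] *is strongly universally consistent.*
4. *Some method with outputs in $\mathcal F$ is universally consistent.*

*Proof.* If statement 1 holds, the choice $\sigma=f^*$ gives $\mathcal L_k=\mathcal L^*$. Theorems 3.1 and 3.2 then give statements 2 and 3, and each of these implies statement 4.

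Assume statement 4, and apply the method to $x\sim\mu$ and $y=\sigma(x)$. For every $\epsilon>0$, some $f\in\mathcal F$ has $\mathcal L(f)<\epsilon$. Then $\mu(\sigma\cdot(f+\delta)\le0)<\epsilon$ for sufficiently small $\delta>0$. □

No range larger than (1) works for all kernels, or even for all universal kernels.

**Proposition 3.1.** *If $(C_n)$ violates (1), there is a universal kernel on a compact subset of $\mathbb R$ for which neither SVM is universally consistent.*

*Proof.* See Appendix A. □

## 4 Rotation-Invariant Kernels

A kernel is *strictly positive definite* if its Gram matrix on any finite set of distinct points is nonsingular. Because $\mathcal F$ includes an intercept, the relevant kernel is $k+1$.

**Lemma 4.1.** *If $k$ is sign-universal on a metric space, then $k+1$ is strictly positive definite.*

*Proof.* Otherwise there are distinct points $x_i$ and nonzero numbers $c_i$ with $\sum_ic_if(x_i)=0$ for all $f\in\mathcal F$. No $f$ has $c_if(x_i)>0$ for every $i$. Definition 3.2 therefore fails for the uniform measure on these points. □

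By Schoenberg's theorem (see [4]), a continuous rotation-invariant kernel on the sphere $S^d\subset\mathbb R^{d+1}$ has the form $\sum_ma_mZ_m$. Here $a_m\ge0$, and $Z_m$ is the reproducing kernel of the spherical harmonics of degree $m$. We consider the following cases.

| Case | Input space | Kernel | Condition |
|---|---|---|---|
| (a) | $S^d$, $d\ge2$ | continuous, $\sum_ma_mZ_m$ | $a_m>0$ for infinitely many even $m$ and infinitely many odd $m$ |
| (b) | an open hemisphere of $S^d$, $d\ge2$ | restriction of a kernel in (a) | $a_m>0$ for infinitely many $m$ |
| (c) | $\mathbb R^d$, $d\ge2$ | continuous, $\varphi(\lVert x-x'\rVert)$ | $\varphi$ is not constant |
| (d) | an open ball about $0$, of radius at most $\infty$, in a nonzero separable real Hilbert space | convergent series $\sum_ma_m\langle x,x'\rangle^m$, $a_m\ge0$ | as in (a) |

**Theorem 4.1.** *In each of the cases (a)–(d), the following are equivalent.*

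1. *The condition in the table holds.*
2. *The kernel $k+1$ is strictly positive definite.*
3. *The kernel $k$ is sign-universal.*
4. *Both* [SVM(ramp)] *and* [SVM(hm)] *are strongly universally consistent under (1).*

*Proof.* See Appendix B. □

The equivalence of statements 1 and 2 is classical [4, 16, 23]. The new assertion is that they imply statements 3 and 4. The following kernels are covered by the theorem and are not universal.

- On $S^d$, take any kernel with $a_m>0$ exactly for $m\in\{2^j,3^j:j\ge1\}$. The harmonics of degree five are orthogonal to $\mathcal F$.
- On $\mathbb R^d$, take the *wave kernel*, the mean of $\cos\langle\xi,x-x'\rangle$ over unit vectors $\xi$. For $d=3$ it is $\sin\|x-x'\|/\|x-x'\|$. Every $f\in\mathcal F$ solves $\Delta(\Delta+1)f=0$, so $\mathcal F$ is not dense on any compact set with interior.
- On $\mathbb R^d$, take $\sum_j\langle x,x'\rangle^{j^2}/(j^2)!$. By Müntz's theorem, $\mathcal F$ is not dense on the closed unit ball.

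The restriction $d\ge2$ in case (a) is needed, and the converse of Lemma 4.1 is false in general.

**Proposition 4.1.** *Let $m_j=j!+j$. The kernel $\sum_{j\ge2}2^{-j}\cos m_j(\theta-\theta')$ on the circle is strictly positive definite and is not sign-universal.*

*Proof.* The first part follows the arithmetic criterion of [14]. A null vector $(c_l)$ of a Gram matrix gives a sequence $u(m)=\sum_lc_le^{im\theta_l}$ that vanishes at every $m_j$. By the Skolem–Mahler–Lech theorem [9], the zero set of $u$ in $\mathbb N$ differs by a finite set from a union of residue classes modulo some $q$. Since $m_j\equiv j\pmod q$ for $j\ge q$, every class occurs. Thus $u(m)=0$ for all large $m$, and a Vandermonde determinant gives $c=0$.

For the second part, let $\lambda$ be the uniform probability measure. Since $m_{j+1}\ge2m_j$, the inequality for lacunary series [24, Chapter V, §8] gives a constant $B$ with $\|f\|_4\le B\|f\|_2$ on $\mathcal F$. Normalize a nonzero $f$ so that $\|f\|_2=1$. Hölder's inequality gives $\|f\|_1\ge B^{-2}$. Hence, for every labeling $\sigma$,
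$$\int\sigma f\,d\lambda\ge B^{-2}-2\lambda(\sigma f\le0)^{1/2}.$$
Take $\sigma(\theta)=\operatorname{sgn}\sin M\theta$ with $M=m_J+1$. Its Fourier coefficient at $m$ is zero for $|m|<M$ and has modulus at most $M/|m|$ otherwise. The left side is therefore at most $(2\sum_{j>J}M^2/m_j^2)^{1/2}$, which is below $B^{-2}/2$ for large $J$. For this labeling, $\lambda(\sigma f\le0)\ge B^{-4}/16$ for all $f\in\mathcal F$. □

## 5 Comparison with Traditional SVM

Traditional SVM minimizes $\frac12\|w\|^2+C\,P_n(1-yf)_+$. Theorems 3.3 and 4.1 do not extend to it.

**Theorem 5.1.** *Traditional SVM is not universally consistent in either of the following situations.*

1. *The space $X$ is compact and metric, $k$ is continuous, $\mathcal F$ is not dense in $C(X)$, and $C_n=o(\sqrt n)$.*
2. *The space is $X=[0,1]^d$ with $d\ge2$, $k$ is the wave kernel, and $C_n=O(n)$.*

*Proof.* See Appendix C. □

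For example, take $C_n=n^{1/3}$ on $S^d$ with $d\ge2$. The hinge loss then needs $a_m>0$ for every $m\ge1$. The two bounded losses need only infinitely many degrees of each parity.

## 6 Discussion

Both hypotheses of the consistency theorems in [2] now have exact replacements. Sign-universality is the exact condition on the kernel, and (1) is the exact range of parameters that works for all such kernels.

The reason for the gain is that a bounded loss does not charge more for larger errors. A decision function may be enormous on a region that contains mislabeled observations, and the constructions for spheres and dot-product kernels use this freedom. Brooks [2] relates the benefit of bounded losses to low kernel rank. Theorems 4.1 and 5.1 exhibit kernels of infinite rank for which the choice of loss decides consistency itself.

Our results give no rates, and they concern solutions with nearly optimal objective value. We do not have an explicit description of the sign-universal kernels on the circle.

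## Appendix

## A Proofs of Theorems 3.1 and 3.2 and Proposition 3.1

We use a standard consequence of symmetrization and contraction [1, 10]. Write $z=(x,y)$. Let $\Psi(z)$ take values in a separable Hilbert space, and let $\varphi_z$ be 1-Lipschitz with $\varphi_z(0)=0$. Then
$$E\sup_{\|w\|\le B}\big|(P_n-P)\varphi_z(\langle w,\Psi(z)\rangle)\big|\le4B\sqrt{P\|\Psi\|^2/n}.\tag{2}$$

**Lemma A.1.** *Let $\psi:\mathbb R\to[0,1]$ be 1-Lipschitz and constant on each of $(-\infty,-1]$ and $[1,\infty)$. For every $A>0$, almost surely,*
$$\sup_{\|w\|^2\le An,\ b\in\mathbb R}|(P_n-P)\psi(yf(x))|\to0.$$

*Proof.* Fix $\epsilon>0$. Choose $M$ so that $G=\{\|\Phi\|\le M\}$ has probability greater than $1-\epsilon$. By separability and dominated convergence, there is an orthogonal projection $\Pi$ of finite rank such that $\Psi=1_G(I-\Pi)\Phi$ satisfies $A\,P\|\Psi\|^2\le\epsilon^2$. Almost surely, the complement of $G$ contributes at most $2\epsilon$ to the supremum for large $n$.

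On $G$ we have $|\langle w,\Phi\rangle|\le M\sqrt{An}$. Since $\psi$ is constant on its two tails, we may restrict to $|b|\le1+M\sqrt{An}$. The functions $\langle w,\Pi\Phi\rangle+b$ then have an $\epsilon$-net in the supremum norm on $G$ whose size is polynomial in $n$. Passing to this net costs at most $2\epsilon$.

For $u$ in the net, put
$$S_u=\sup_{\|w\|^2\le An}\big|(P_n-P)\,1_G\,\psi\big(y(u+\langle w,\Psi\rangle)\big)\big|.$$
Subtracting the term with $w=0$ and applying (2) gives $ES_u\le n^{-1/2}+4\epsilon$. One observation changes $S_u$ by at most $1/n$, so McDiarmid's inequality gives $\Pr(S_u>ES_u+\epsilon)\le e^{-2n\epsilon^2}$. By a union bound and the Borel–Cantelli lemma, the upper limit of the supremum in the statement is at most $9\epsilon$ almost surely. □

*Proof of Theorems 3.1 and 3.2.* Let $\ell$ be the loss used in training, and let $P_n$ refer to the unaltered sample. Comparison with $f=0$ gives $\|w_n\|^2\le(2+o(1))C_n=O(n)$, so Lemma A.1 applies to $f_n$.

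For $f\in\mathcal F$, the function $M^2f+M$ tends to $+\infty$ where $f\ge0$ and to $-\infty$ elsewhere as $M\to\infty$. Its expected hard margin loss therefore tends to $\mathcal L(f)$. Thus, given $\epsilon>0$, some $g=\langle w_g,\Phi\rangle+b_g$ has $P\ell_h(yg)\le\mathcal L_k+\epsilon$.

The outliers change every mean loss by $o(1)$, uniformly over $\mathcal F$. Near-optimality and $\ell\le\ell_h$ give
$$P_n\ell(yf_n)\le\frac{\|w_g\|^2}{2C_n}+P_n\ell_h(yg)+o(1).$$
By the strong law of large numbers, and since $\epsilon$ is arbitrary,
$$\limsup_nP_n\ell(yf_n)\le\mathcal L_k\quad\text{almost surely.}\tag{3}$$

For the hard margin loss, take $\psi(t)=\min\{1,(1-t)_+\}$. Then $1_{\{t\le0\}}\le\psi\le\ell_h$, and Lemma A.1 gives
$$\mathcal L_k\le\mathcal L(f_n)\le P\psi(yf_n)\le P_n\ell_h(yf_n)+o(1).$$
Together with (3), this proves Theorem 3.2.

For the ramp loss, Lemma A.1 and (3) give $\limsup_nP\ell_r(yf_n)\le\mathcal L_k$. Let $\eta(x)=P(y=1\mid x)$. Since $\ell_r(-t)=1-\ell_r(t)$, and $\ell_r(t)\ge\frac12$ for $t\le0$,
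$$P\ell_r(yf)-\mathcal L^*=P\big[\,|2\eta-1|\,\ell_r(f^*f)\big]\ge\tfrac12(\mathcal L(f)-\mathcal L^*).$$
This proves Theorem 3.1. □

*Proof of Proposition 3.1.* Every optimal solution has $\|w\|^2\le2C$.

Suppose first that $C_n\le M$ along a subsequence. Take $X=\{0,1\}$ and $k(x,x')=1_{\{x=x'\}}/(64M)$. Give $(0,-1)$ probability $3/4$ and $(1,1)$ probability $1/4$. Along the subsequence, $|f_n(0)-f_n(1)|\le1/4$. If $f_n$ classified both points correctly, then $|f_n|\le1/4$ and its mean loss would be at least $3/8$. The mean loss of the constant $-1$ tends to $1/4$. Hence, almost surely, $\mathcal L(f_n)\ge1/4$ eventually along the subsequence, while $\mathcal L^*=0$.

Suppose next that $C_n/n$ is unbounded. Identify the Cantor set with $\{0,1\}^{\mathbb N}$. Starting from $a_1=1$ and $n_0=1$, choose $n_j\ge2n_{j-1}$ with $C_{n_j}a_j\ge jn_j$, and set
$$a_{j+1}=\min\{a_j/2,\ 1/(jC_{n_j})\}.$$
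A *$j$-cell* is a set obtained by fixing the first $\lceil\log_2n_j\rceil$ digits. Let $k(x,x')$ be the sum of $a_j$ over those $j$ for which $x$ and $x'$ share a $j$-cell. This kernel is continuous. It is universal because $H$ contains all locally constant functions. Let $x$ be uniform, and let $y=1$ with probability $1/4$ independently of $x$.

Take $n=n_j$ and $C=C_{n_j}$. On each $j$-cell, $f_n$ oscillates by at most
$$\sqrt{2C}\,\Big(2\sum_{i>j}a_i\Big)^{1/2}\le\sqrt{8/j}=:\delta.$$
A function equal to a majority label on every cell has squared norm at most $2n/a_j\le2C/j$. The total loss of $f_n$ therefore exceeds the total minority count by at most $n/j$.

In each cell, the total ramp loss is at least the minority count, less $\delta$ per observation. Call a cell *lonely* if it contains exactly one observation and that observation is positive. If $f_n$ takes a negative value on a lonely cell, the lower bound for that cell improves by $1/2$. So this happens on at most $2n(\delta+1/j)=o(n)$ lonely cells.

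The expected number of lonely cells is at least $\frac n4(1-1/n)^{n-1}\ge n/(4e)$. Each one on which $f_n\ge0$ adds at least $1/(4n)$ to the excess risk. Hence $E\mathcal L(f_{n_j})-\mathcal L^*\ge1/(16e)-o(1)$. □

## B Proof of Theorem 4.1

We use the fact that the Hilbert space of a sum of kernels contains that of each summand. If $a_m>0$, then $H$ contains all harmonics of degree $m$ in case (a), and all functions $\langle\cdot,z\rangle^m$ in case (d).

Let $\lambda$ be the uniform probability measure on $S^d$, where $d\ge2$. For a two-dimensional subspace $V\subset\mathbb R^{d+1}$ with orthogonal projection $\Pi_V$, and for $0<t<1$, define the *tube*
$$T(V,t)=\{x\in S^d:\|\Pi_Vx\|>t\}.$$
As $t\uparrow1$, these tubes form a base of open neighborhoods of the great circle $V\cap S^d$. Each set $\{\|\Pi_Vx\|=t\}$ is $\lambda$-null.

Davies [6] proved that every measurable plane set of finite Lebesgue measure can be covered by full straight lines whose union has the same measure as the set.

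**Lemma B.1.** *Let $W\subset S^d$ be measurable with $W=-W$, and let $\epsilon>0$. There is a finite union $T$ of tubes with $\lambda(T\triangle W)<\epsilon$.*

*Proof.* By Davies' theorem, for each plane rectangle $Q$ there is a null set $N$ such that every point of $Q$ lies on a line contained in $Q\cup N$. Taking products with boxes in $\mathbb R^{d-2}$, and then countable unions, gives the same property for every open subset of $\mathbb R^d$. Central projection is a diffeomorphism from the open upper hemisphere onto $\mathbb R^d$, and the preimage of a line is half of a great circle.

Choose a symmetric compact set $K\subset W$ that misses the equator and a symmetric open set $U\supset W$, with $\lambda(U\setminus K)<\epsilon/2$. Apply the preceding paragraph to the part of $U$ in the upper hemisphere, and reflect through the origin. We obtain a null set $N'$, containing the equator, such that every point of $K$ lies on a great circle contained in $U\cup N'$.

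Let $O\supset N'$ be open with $\lambda(O)<\epsilon/2$. Each of these great circles is compact, so some tube around it lies in $U\cup O$. Finitely many of these tubes cover $K$. Their union $T$ satisfies $K\subset T\subset U\cup O$, and so $T\triangle W\subset(U\cup O)\setminus K$. □

The next proof adds random waves concentrated on heavily overlapping tubes, an idea that goes back to Fefferman [7]. Here the waves redraw the sign of a function on the set where it is wrong and leave it almost unchanged elsewhere.

**Lemma B.2.** *Let $k=\sum_ma_mZ_m$, and let $\sigma$ be a labeling of $S^d$. For each $e\in\{-1,1\}$ such that $\sigma(-x)=e\sigma(x)$ on a set of positive measure, suppose that $a_m>0$ for infinitely many $m$ with $(-1)^m=e$. Then $\inf_{f\in\mathcal F}\lambda(\sigma f\le0)=0$.*

*Proof.* Define the symmetric set
$$W(f)=\{x:\ \sigma(x)f(x)\le0\ \text{ or }\ \sigma(-x)f(-x)\le0\},$$
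and let $\omega=\inf_{f\in\mathcal F}\lambda(W(f))$. Suppose that $\omega>0$. Put $\epsilon=\omega/12$, and choose $f$ with $\lambda(W(f))<\omega+\epsilon$. For one of the two values of $e$, the symmetric set
$$W=W(f)\cap\{x:\sigma(-x)=e\sigma(x)\}$$
has measure at least $\omega/2$. Lemma B.1 gives $T=\bigcup_{j\le J}T(V_j,t_j)$ with $\lambda(T\triangle W)<\epsilon$.

Let $u_j,v_j$ be an orthonormal basis of $V_j$. The real and imaginary parts $p_{j,m}$ and $q_{j,m}$ of $(\langle u_j,x\rangle+i\langle v_j,x\rangle)^m$ are harmonics of degree $m$, and $p_{j,m}^2+q_{j,m}^2=\|\Pi_{V_j}x\|^{2m}$. Let $m\to\infty$ through degrees with $a_m>0$ and $(-1)^m=e$. With independent standard normal variables $\xi_j,\xi_j'$, put
$$g_m=\sum_{j\le J}t_j^{-m}(\xi_jp_{j,m}+\xi_j'q_{j,m})\in H.$$
Then $g_m(-x)=e\,g_m(x)$, and $g_m(x)$ is a centered normal variable with variance
$$\sum_{j\le J}\big(\|\Pi_{V_j}x\|/t_j\big)^{2m}.$$
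This variance tends to infinity on $T$ and to zero almost everywhere outside $T$.

For almost every $x\notin T\cup W(f)$, the probability that $x\in W(f+g_m)$ therefore tends to zero. For $x\in T\cap W$, we have $\sigma(-x)g_m(-x)=\sigma(x)g_m(x)$. This common value exceeds $\|f\|_\infty$ with probability tending to $1/2$, and in that event $x\notin W(f+g_m)$. By Fubini's theorem and Fatou's lemma,
$$
\begin{aligned}
\limsup_mE\,\lambda(W(f+g_m))&\le\lambda(T\cup W(f))-\tfrac12\lambda(T\cap W)\\
&\le\omega+2\epsilon-\tfrac12\left(\tfrac\omega2-\epsilon\right)<\omega.
\end{aligned}
$$
This contradicts the definition of $\omega$. □

**Lemma B.3.** *In cases (a) and (b), the condition in the table implies sign-universality.*

*Proof.* Fix $\mu$, $\sigma$, and $\epsilon>0$. Choose compact sets $K_\pm\subset\{\sigma=\pm1\}$ with $\mu(K_+\cup K_-)>1-\epsilon$, and disjoint open neighborhoods $U_\pm\subset X$ of them. Let $\sigma'$ be a labeling of $S^d$ equal to $\pm1$ on $U_\pm$. In case (b), take $\sigma'$ to be even or odd, choosing a parity that occurs infinitely often in $k$. Lemma B.2 applies to $\sigma'$ in both cases.

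The rotations $R$ with $RK_\pm\subset U_\pm$ form a neighborhood of the identity, of Haar probability $h>0$. Choose $f$ with $\lambda(\sigma'f\le0)<\epsilon h$. For a Haar-distributed rotation $R$, the point $Rx$ is uniform for every $x$. Hence
$$\int\mu\{x:\sigma'(Rx)f(Rx)\le0\}\,dR<\epsilon h.$$
The integrand is below $\epsilon$ for some $R$ in the neighborhood. By invariance of the kernel, $f\circ R$ restricted to $X$ belongs to $\mathcal F$. Since $\sigma'(Rx)=\sigma(x)$ on $K_+\cup K_-$, we have $\mu(\sigma\cdot(f\circ R)\le0)<2\epsilon$. □

The radial case uses the duality argument behind the Runge theorem of Lax [8] and Malgrange [11]. We also need Rellich's lemma [17]: if $r>0$, if $(\Delta+r^2)v=0$ outside a ball, and if $\int_{\|x\|=R}|v|^2\to0$ as $R\to\infty$, then $v=0$ outside that ball.

**Lemma B.4.** *In case (c), a non-constant kernel is sign-universal.*

*Proof.* By Bochner's theorem, $k(x,x')=\int e^{i\langle\xi,x-x'\rangle}d\rho(\xi)$ for a finite rotation-invariant measure $\rho$. Since $k$ is not constant, the support of $\rho$ contains a sphere $\|\xi\|=r$ with $r>0$.

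Fix $\mu$, $\sigma$, and $\epsilon$, and choose $K_\pm$ as above. Take a grid whose faces are $\mu$-null and whose cubes have diameter less than both $1/r$ and $\operatorname{dist}(K_+,K_-)$. Slightly shrink the finitely many cubes that meet $K_+\cup K_-$. This gives disjoint closed cubes $Q_j$ whose union $K$ satisfies $\mu((K_+\cup K_-)\setminus K)<\epsilon$. On $Q_j\cap(K_+\cup K_-)$, the labeling has a constant value $s_j$.

Let $c_j$ be the first coordinate of the center of $Q_j$. Choose $u\in C_c^\infty(\mathbb R^d)$ equal to $s_j\cos r(x_1-c_j)$ near each $Q_j$. Then $(\Delta+r^2)u=0$ near $K$, and $s_ju>1/2$ on $Q_j$. It suffices to approximate $u$ uniformly on $K$ by elements of $H$. By the Hahn–Banach theorem, we must show that $\int u\,d\nu=0$ for every finite signed measure $\nu$ on $K$ that annihilates $H$.

For such a measure, $\int|\hat\nu|^2d\rho=\iint k\,d\nu\,d\nu=0$. By continuity, $\hat\nu$ vanishes on the sphere of radius $r$. Let $\Gamma$ be the outgoing fundamental solution of $\Delta+r^2$, and put $v=\Gamma*\nu$. Uniformly for $x'\in K$, as $\|x\|\to\infty$,
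$$\Gamma(x-x')=\frac{c\,e^{ir\|x\|}}{\|x\|^{(d-1)/2}}\Big(e^{-ir\langle x/\|x\|,\,x'\rangle}+O(\|x\|^{-1})\Big).$$
The leading term integrates to zero against $\nu$, so $v=O(\|x\|^{-(d+1)/2})$. By Rellich's lemma, $v$ vanishes outside a ball.

The function $v$ is real-analytic on $\mathbb R^d\setminus K$, and this set is connected because $d\ge2$. So the distribution $v$ is supported in $K$. Consequently,
$$\int u\,d\nu=\langle v,(\Delta+r^2)u\rangle=0.\qquad\square$$

The dot-product case combines successive cuts by pairs of parallel hyperplanes, as in Mangasarian's multisurface method [12], with the standard encoding of a decision list by terms of increasing size.

**Lemma B.5.** *In case (d), the condition in the table implies sign-universality.*

*Proof.* Fix $\mu$, $\sigma$, and $\epsilon$. Apply Lusin's theorem to the sum of $\mu$ and its reflection. This gives a nonempty compact set $K=-K$ with $0\notin K$ and $\mu(K\cup\{0\})>1-\epsilon$, on which $\sigma$ is continuous. Choose $\delta>0$ so that points of $K$ at distance less than $\delta$ have equal labels.

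Let $R=\max_K\|x\|$, and choose $\rho>0$ with $8R\rho<\delta^2$ and $2R\rho<\min_K\|x\|^2$. Let $z_1,\dots,z_J\in K$ be a $\rho$-net, ordered by nondecreasing norm. For $s\in(R\rho,2R\rho)$, put
$$t_j=\|z_j\|^2-s>0,\qquad D_j=\{x:|\langle x,z_j\rangle|>t_j\}.$$
Fix $s$ so that all the sets $\{|\langle x,z_j\rangle|=t_j\}$ are $\mu$-null. This excludes only countably many values.

Define labelings recursively. Let $\sigma_0\equiv\sigma(0)$. Let $\sigma_j(x)=\sigma(\operatorname{sgn}\langle x,z_j\rangle\,z_j)$ on $D_j$, and let $\sigma_j=\sigma_{j-1}$ elsewhere.

We claim that $\sigma_J=\sigma$ on $K\cup\{0\}$. The origin lies in no $D_j$. For $x\in K$, choose $i$ with $\|x-z_i\|\le\rho$. Then $\langle x,z_i\rangle\ge\|z_i\|^2-R\rho>t_i$, so the last index $j$ with $x\in D_j$ satisfies $j\ge i$. It follows that $\|x\|^2\le\|z_j\|^2+2R\rho$. With $e=\operatorname{sgn}\langle x,z_j\rangle$,
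$$\|x-ez_j\|^2=\|x\|^2+\|z_j\|^2-2|\langle x,z_j\rangle|<2R\rho+2s<\delta^2.$$
Thus $\sigma(x)=\sigma(ez_j)=\sigma_J(x)$, which proves the claim.

Now start with $f_0\equiv\sigma(0)$, and suppose that $f_{j-1}\in\mathcal F$ satisfies $\mu(\sigma_{j-1}f_{j-1}\le0)<\epsilon$. Let $m\to\infty$ through degrees with $a_m>0$ and $(-1)^m=\sigma(z_j)\sigma(-z_j)$. The functions
$$g_m(x)=\sigma(z_j)\big(\langle x,z_j\rangle/t_j\big)^m$$
belong to $H$. They satisfy $\sigma_jg_m\to+\infty$ on $D_j$, and $g_m\to0$ almost everywhere outside $D_j$. By Fatou's lemma, $f_j=f_{j-1}+g_m$ satisfies $\mu(\sigma_jf_j\le0)<\epsilon$ for large $m$. After $J$ steps, $\mu(\sigma f_J\le0)<2\epsilon$. □

*Proof of Theorem 4.1.* Lemmas B.3–B.5 show that statement 1 implies statement 3. Statements 3 and 4 are equivalent by Theorem 3.3, and statement 3 implies statement 2 by Lemma 4.1.

Suppose that statement 1 fails. In cases (b) and (c), $\mathcal F$ has finite dimension, so statement 2 fails. In cases (a) and (d), there is a sign $e$ such that only finitely many $m$ have $a_m>0$ and $(-1)^m=e$. In case (d), restrict attention to a line through the origin. The functions $f(x)+ef(-x)$, for $f\in\mathcal F$, are then polynomials of bounded degree, so they span a space of finite dimension $D$. Choose $D+1$ points $x_i$ such that all the points $\pm x_i$ are distinct. There is a nonzero vector $(c_i)$ with
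$$\sum_ic_i\big(f(x_i)+ef(-x_i)\big)=0\qquad\text{for all }f\in\mathcal F.$$
Hence $k+1$ is not strictly positive definite. □

## C Proof of Theorem 5.1

Let $\kappa=\sup_x\|\Phi(x)\|$. If both labels occur in the sample, every optimal solution has
$$|b|\le1+\kappa\|w\|,\tag{4}$$
since otherwise a small move of $b$ toward zero would decrease the hinge loss.

*Part 1.* By the Hahn–Banach theorem, a nonzero signed measure $\nu_+-\nu_-$ annihilates $\mathcal F$. Since $\mathcal F$ contains the constants, we may take $\nu_\pm$ to be mutually singular probability measures. With probability $1/3$, let $y=1$ and $x\sim\nu_+$. With probability $2/3$, let $y=-1$ and $x\sim\nu_-$. Then $\mathcal L^*=0$.

Put $s(1)=1$ and $s(-1)=-1/2$. The bounded vector $s(y)(\Phi(x),1)$ has mean zero, so its sample mean has norm $O_P(n^{-1/2})$. With $u=f+1$, checking the two labels gives
$$(1-yf)_+-(1+y)\ge-s(y)u+\tfrac12\,1_{\{y=-1\}}|u|.$$
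Compare $f_n$ with the constant $-1$, whose loss is $1+y$, and use (4). We obtain
$$\frac{\|w_n\|^2}{2C_n}+\tfrac12P_n\big[1_{\{y=-1\}}|f_n+1|\big]\le O_P(n^{-1/2})\,(1+\|w_n\|).$$
Since $C_n=o(\sqrt n)$, the first term forces $\|w_n\|\to0$ in probability. The second then forces $b_n\to-1$. Thus $f_n\to-1$ uniformly in probability, and $E\mathcal L(f_n)\to1/3$.

*Part 2.* Suppose that $C_n\le An$. For an integer $M$ to be chosen, let $\sigma(x)=-1$ if the fractional part of $Mx_1$ is below $1/4$, and let $\sigma(x)=1$ otherwise. Let $x$ be uniform on the cube, and let $y$ be $\sigma(x)$ flipped with probability $1/4$. Then $P(y=-1)=3/8$. The constants $c_1$ and $\rho$ below depend only on $A$ and $d$.

Comparison with $f=0$ gives $\|w_n\|^2\le2An$ and $P_n(1-yf_n)_+\le1$. Apply (2) with $\Psi=(\Phi,1)$, using (4), and then apply Markov's inequality. With probability at least $1/2-o(1)$,
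$$\tfrac14\int|f_n|\le P(1-yf_n)_+\le c_1.\tag{5}$$

Comparison with the constant $1$ gives $P_n\ell_r(yf_n)\le P_n(y=-1)$. By Lemma A.1, $P\ell_r(yf_n)\le3/8+o(1)$ almost surely. Since $\ell_r(t)\ge\frac12-\frac12\min\{|t|,1\}$, eventually $\int\min\{|f_n|,1\}\ge1/5$. The set $\{|f_n|\ge1/10\}$ then has measure at least $1/10$. It therefore contains a point at distance at least $1/(40d)$ from the boundary of the cube.

The function $f_n$ solves the elliptic equation $\Delta(\Delta+1)f_n=0$. The interior estimate for this equation bounds $\|\nabla f_n\|$, on any fixed compact subset of the open cube, by a constant multiple of $\int|f_n|$. When (5) also holds, $f_n$ therefore has constant sign on some axis-parallel cube of side $\rho>0$.

Choose $M\ge4/\rho$. Each value of $\sigma$ occupies at least one eighth of every such cube. Hence $\mathcal L(f_n)-\mathcal L^*\ge\rho^d/16$ with probability at least $1/2-o(1)$. □
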